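\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Policy iteration -- an ODE approach]{Policy iteration for finite difference Hamilton--Jacobi--Bellman schemes -- an ODE approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bielecki norm, finite differences, optimal control, policy iteration}

\begin{abstract}
Tang, Tran and Zhang proved that, for a fixed mesh size $h$ and a finite horizon $T$, policy iteration converges exponentially fast for a semi-discrete approximation of deterministic optimal control problems. We give a short proof of their theorem, including its weighted $L^2$ estimate, by treating the scheme as an ordinary differential equation in a function space. For bounded data and bounded solutions, the proof needs no energy identity, maximum principle or regularity of the policies. It also gives uniform convergence, with a constant of order $e^{CT/h}$, and it applies to the discrete space-time scheme with any time step.
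\end{abstract}

\maketitle

\section{Introduction}

Policy iteration (PI) is one of the basic algorithms of dynamic programming and reinforcement learning. It was introduced by Howard \cite{Howard} for Markov decision processes, and Puterman and Brumelle \cite{PB} analyzed it as a Newton method. For diffusions with controlled drift, exponential convergence was established in \cite{KSS}, and faster rates are known under entropy regularization \cite{MWZ}. Deterministic problems in continuous time are more delicate, because the iterates may be too rough for the next policy to be defined. Tang, Tran and Zhang \cite{TTZ} resolved this by passing to finite differences in space and adding a numerical viscosity $Nh\Delta^h$. Their main theorem \cite[Theorem 3.1]{TTZ} states that PI for this \emph{semi-discrete scheme} converges exponentially fast in $L^2_{\rm loc}$.

The proof in \cite{TTZ} is a weighted energy estimate. After a summation by parts, the viscosity absorbs the gradient errors of two consecutive iterates. The argument uses a Lipschitz optimal feedback, and its explicit form uses a Lipschitz bound for the discrete value function. Guo, Tran and Zhang \cite{GTZ} removed the assumption on the feedback and obtained a uniform estimate for monotone space-time schemes with small time step. They combine a Bernstein-type inequality for the squared error with auxiliary linear problems and the maximum principle. A streamlined form of that argument, for viscous equations without discretization, is in \cite{GGKTZ}. For the monotone semi-discrete scheme, Kim, Kim, Cho and Kim \cite{KKCK} use a Markov chain representation and comparison to derive a sup-norm error recursion with factorial weights. See also \cite{CK} for discounted stationary problems, and \cite{YK} for an energy estimate with measurable policies.

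In this paper, we show that the theorem of \cite{TTZ} requires neither dissipation nor monotonicity. For fixed $h$, the difference operators are bounded, with norm $O(1/h)$. Hence the errors $w_n$ of PI satisfy
\[
\|w_n(t)\|\le \frac Ch\int_t^T\big(\|w_n(s)\|+\|w_{n-1}(s)\|\big)\,ds,
\]
and one concludes as in the Picard--Lindel\"of theorem. Nothing is lost by this crude bound, since the estimate to be proved already contains a factor $e^{C(s-t)/h}$. For bounded data, we obtain at once the weighted $L^2$ estimate of \cite{TTZ} and a uniform estimate, for every $N\ge0$ (Theorem \ref{T.main}). If the feedback is Lipschitz, the policies converge as well (Theorem \ref{T.policy}). Replacing integrals by sums gives the result for the discrete space-time scheme, with no condition on the time step (Theorem \ref{T.disc}). These statements contain Theorems 3.1, 3.2 and 4.1 of \cite{TTZ}. The $O(\sqrt h)$ discretization error in \cite{TTZ}, which follows the method of \cite{CL}, is a separate result that does not involve PI, and we do not revisit it.

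The ingredients of the proof are not new. The pointwise bound \eqref{e.point} is, up to constants, \cite[Lemma 2.5]{GTZ}; we include its derivation. The exponentially weighted supremum in time is due to Bielecki \cite{Bie}, and exponential weights also appear in \cite{KSS,TTZ,GTZ}. Boundedness of the discrete operator is used in \cite{KKCK} to construct solutions by Picard iteration. Our contribution is the observation that these facts alone prove the whole theorem, including the non-monotone case and the precise weighted estimate.

Section \ref{s.setup} describes the schemes. Section \ref{s.semi} proves the main theorem, and Section \ref{s.disc} treats discrete time. General Hamiltonians are discussed in Section \ref{s.gen}, and Section \ref{s.concl} concludes.

\section{Setup and preliminary results}\label{s.setup}

Let $T>0$ and let $A\subset\R^m$ be compact. The control problem has dynamics $f:[0,T]\times\R^d\times A\to\R^d$, running cost $c:[0,T]\times\R^d\times A\to\R$ and terminal cost $q:\R^d\to\R$. Its Hamiltonian is
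\[
H(t,x,p):=\min_{a\in A}\,[c(t,x,a)+p\cdot f(t,x,a)].
\]
Our standing assumption is the following.
\begin{itemize}
\item[(A0)] $c,f,q$ are bounded Borel functions, and $c,f$ are continuous in $a$.
\end{itemize}
It is weaker than the assumptions of \cite{TTZ}, which are:
\begin{itemize}
\item[(A1)] $c,f,q$ are bounded and Lipschitz.
\item[(A2)] The minimum defining $H$ is attained at a single point $\alpha(t,x,p)$, and $\alpha$ is Lipschitz.
\end{itemize}

Fix $h\in(0,1)$ and $N\ge0$, and put
\[
F:=\|f\|_\infty,\qquad B:=\|q\|_\infty+\|c\|_\infty,\qquad K:=3d(1+N+2F).
\]
As a minimum of $F$-Lipschitz functions of $p$, the Hamiltonian is $F$-Lipschitz in $p$. The letter $C$ denotes constants that depend only on $d,N,F,B$ and, when (A2) is assumed, on the Lipschitz constant of $\alpha$. The dependence on $N$ is also present in \cite{TTZ}; see Section \ref{s.N}.

The difference operators are
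\begin{gather*}
D_i^hu(x):=\frac{u(x+he_i)-u(x)}h,\qquad
\nabla^h_iu(x):=\frac{D_i^hu(x)+D_i^hu(x-he_i)}2,\\
\Delta^hu(x):=\sum_{i=1}^d\frac{D_i^hu(x)-D_i^hu(x-he_i)}h,
\end{gather*}
with $D^hu:=(D^h_iu)_{i\le d}$ and $\nabla^hu:=(\nabla^h_iu)_{i\le d}$.

\subsection{Semi-discrete schemes}
Starting from a Borel policy $\alpha_0:[0,T]\times\R^d\to A$, PI solves for $n=0,1,\dots$
\begin{equation}\label{e.PI}
\partial_tv_n^h+c(t,x,\alpha_n)+\nabla^hv_n^h\cdot f(t,x,\alpha_n)=-Nh\Delta^hv_n^h,\qquad v_n^h(T,\cdot)=q,
\end{equation}
and then chooses a Borel policy
\begin{equation}\label{e.improve}
\alpha_{n+1}(t,x)\in\argmin_{a\in A}\,[c(t,x,a)+\nabla^hv_n^h(t,x)\cdot f(t,x,a)].
\end{equation}
The expected limit is the solution of
\begin{equation}\label{e.HJB}
\partial_tv^h+H(t,x,\nabla^hv^h)=-Nh\Delta^hv^h,\qquad v^h(T,\cdot)=q.
\end{equation}
A \emph{bounded solution} is a bounded Borel function on $[0,T]\times\R^d$ that satisfies the equation, integrated over $(t,T)$, at every $(t,x)$. Such a function is Lipschitz in $t$, uniformly in $x$. The solutions in \cite{TTZ} are of this kind. Indeed, under (A1)--(A2) and for Lipschitz $\alpha_0$, equations \eqref{e.PI} and \eqref{e.HJB} are globally Lipschitz ODEs in the Banach space $C_b(\R^d)$, so they are uniquely solvable there.

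We use the supremum norm $\|\cdot\|_\infty$ on $\R^d$ and, for $R\ge1$, the norm
\[
\|u\|_R:=\Big(\int_{\R^d}|u|^2\rho_R\,dx\Big)^{1/2},\qquad \rho_R(x):=\min\{1,e^{-|x|+R+1}\}.
\]
The norm of a vector field is the norm of its Euclidean length.

\begin{lemma}\label{L.diff}
Let $\|\cdot\|$ be $\|\cdot\|_R$ or $\|\cdot\|_\infty$. For every bounded Borel function $u$,
\[
\|\nabla^hu\|\le3d\|D^hu\|,\qquad h\|\Delta^hu\|\le3d\|D^hu\|,\qquad \|D^hu\|\le \frac{3d}h\|u\|.
\]
\end{lemma}

\begin{proof}
Since $\rho_R(x\pm he_i)\le e\rho_R(x)$, a shift by $\pm he_i$ increases either norm by a factor of at most $2$. Apply the triangle inequality to the definitions of the three operators.
\end{proof}

\subsection{Discrete space-time schemes}
Let $\tau>0$ with $T/\tau\in\N$, and write $\N_T^\tau:=\{0,\tau,\dots,T\}$ and $\Z^d_h:=h\Z^d$. The functions $V_n^{\tau,h}$ and $V^{\tau,h}$ on $\N^\tau_T\times\Z_h^d$ are defined by \eqref{e.PI}--\eqref{e.improve} and by \eqref{e.HJB}, respectively, imposed at the grid points with $t>0$, and with $\partial_t$ replaced by
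\[
\partial_t^\tau V(t,x):=\frac{V(t,x)-V(t-\tau,x)}\tau.
\]
These are explicit recursions with finitely many steps, so under (A0) their solutions exist and are bounded. On the grid we set $\|u\|_R^2:=\sum_{x\in\Z^d_h}|u|^2\rho_R$. Lemma \ref{L.diff} holds with the same proof.

\section{Analysis of semi-discrete schemes}\label{s.semi}

\subsection{Convergence of PI}
We now state and prove the main result.

\begin{theorem}\label{T.main}
Assume {\rm(A0)} and $N\ge0$. Let $v_n^h$ and $v^h$ be bounded solutions of \eqref{e.PI}--\eqref{e.improve} and \eqref{e.HJB}. Then for all $n\ge1$, $R\ge1$ and $t\in[0,T]$,
\begin{equation}\label{e.L2}
\int_{B_R}|v_n^h-v^h|^2(t,x)\,dx\le\frac{2h}{9^n}\int_t^T\!\!\int_{\R^d}e^{8K^2(s-t)/h}\,|D^h(v_0^h-v^h)(s,x)|^2\rho_R(x)\,dx\,ds.
\end{equation}
Moreover, for all $n\ge0$ and $t\in[0,T]$,
\begin{equation}\label{e.sup}
\|v_n^h(t)-v^h(t)\|_\infty\le3^{1-n}B\,e^{4K^2(T-t)/h}.
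\end{equation}
In particular, $\sup_{t\in[0,T]}\int_{B_R}|v_n^h-v^h|^2\,dx\le C9^{-n}e^{CT/h}R^d$.
\end{theorem}

Theorem 3.1 of \cite{TTZ} assumes (A1)--(A2) and $N\ge1$. It asserts \eqref{e.L2} with $h/2^{n+1}$ in place of $2h/9^n$, and with $C(1+\|\nabla^hv^h\|_\infty^2)$ in place of $8K^2$. It also asserts the last bound with right-hand side $C2^{-n}\exp[C\exp(CT)/h]R^d$. Both assertions follow from Theorem \ref{T.main}, because $2\cdot9^{-n}\le2^{-n-1}$ for $n\ge1$, and $T\le e^T$.

\begin{proof}
Write $w_n:=v_n^h-v^h$ and $\lambda:=4K^2/h$, and let $\|\cdot\|$ be either norm of Lemma \ref{L.diff}. We omit the arguments $(t,x)$ of $c$, $f$ and $H$.

Let $n\ge1$. By \eqref{e.improve}, $c(\alpha_n)=H(\nabla^hv^h_{n-1})-\nabla^hv^h_{n-1}\cdot f(\alpha_n)$. Subtracting \eqref{e.HJB} from \eqref{e.PI} therefore gives
\begin{equation}\label{e.err}
-\partial_tw_n=Nh\Delta^hw_n+g_n,
\end{equation}
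where $g_n:=H(\nabla^hv_{n-1}^h)-H(\nabla^hv^h)+f(\alpha_n)\cdot\nabla^h(w_n-w_{n-1})$ satisfies
\begin{equation}\label{e.point}
|g_n|\le F|\nabla^hw_n|+2F|\nabla^hw_{n-1}|.
\end{equation}
Integrate \eqref{e.err} from $s$ to $T$, where $w_n$ vanishes. By Minkowski's inequality and Lemma \ref{L.diff},
\begin{equation}\label{e.key}
\|w_n(s)\|\le K\int_s^T\big(\|D^hw_n(r)\|+\|D^hw_{n-1}(r)\|\big)\,dr.
\end{equation}

Fix $t$. For $u$ equal to any of $w_n$, $v_0^h$, $v^h$, define the finite quantities
\[
M(u):=\sup_{t\le s\le T}e^{\lambda(s-t)}\|u(s)\|,\qquad I(u):=\int_t^Te^{2\lambda(r-t)}\|D^hu(r)\|^2\,dr.
\]
For $s\in[t,T]$ we have
\begin{equation}\label{e.weight}
\begin{aligned}
e^{\lambda(s-t)}K\int_s^T\|D^hu(r)\|\,dr&=K\int_s^Te^{-\lambda(r-s)}\,e^{\lambda(r-t)}\|D^hu(r)\|\,dr\\
&\le\min\Big\{\tfrac14M(u),\ \big(\tfrac h8I(u)\big)^{1/2}\Big\}.
\end{aligned}
\end{equation}
The first bound holds because $K\|D^hu\|\le\frac\lambda4\|u\|$, by Lemma \ref{L.diff} and $3d\le K$. The second is the Cauchy--Schwarz inequality, since $K^2/(2\lambda)=h/8$. Inserting \eqref{e.weight} into \eqref{e.key} yields
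\[
M(w_n)\le\tfrac14M(w_n)+\tfrac14M(w_{n-1}),\qquad M(w_1)\le\tfrac14M(w_1)+\big(\tfrac h8I(w_0)\big)^{1/2},
\]
that is,
\begin{equation}\label{e.contract}
M(w_n)\le\tfrac13M(w_{n-1}),\qquad M(w_1)^2\le\tfrac{2h}9I(w_0).
\end{equation}
Hence $\|w_n(t)\|^2\le M(w_n)^2\le2h\,9^{-n}I(w_0)$. For the norm $\|\cdot\|_R$ this gives \eqref{e.L2}, because $\rho_R=1$ on $B_R$.

Now take the supremum norm, and let $u$ be $v_0^h$ or $v^h$. Its equation gives $|\partial_tu|\le\|c\|_\infty+F|\nabla^hu|+Nh|\Delta^hu|$. Since $T-s\le e^{\lambda(T-s)}$, it follows that
\[
\|u(s)\|\le Be^{\lambda(T-s)}+K\int_s^T\|D^hu(r)\|\,dr.
\]
By \eqref{e.weight}, $M(u)\le Be^{\lambda(T-t)}+\frac14M(u)$. Thus $M(w_0)\le\frac83Be^{\lambda(T-t)}$, and \eqref{e.contract} gives \eqref{e.sup}. The last claim follows by squaring \eqref{e.sup} and integrating over $B_R$.
\end{proof}

\begin{remark}
In the proof of \eqref{e.L2}, boundedness of the solutions can be replaced by $\sup_s\|w_n(s)\|_R<\infty$ for each $n$. So, as in \cite{TTZ}, growth at infinity is allowed in that estimate.
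\end{remark}

\begin{remark}
The ratio $1/3$ is only a convenient choice. With $\lambda=(\theta+1)K^2/h$ and $\theta\ge1$, the same proof gives $\|w_n(t)\|_\infty\le4B\theta^{-n}e^{(\theta+1)K^2T/h}$. For $n\ge K^2T/h$ we may take $\theta=nh/(K^2T)$, and we find
\[
\|w_n(t)\|_\infty\le4Be^{K^2T/h}\Big(\frac{eK^2T}{nh}\Big)^n.
\]
Compare with the factorial weights obtained in \cite{KKCK} for monotone schemes.
\end{remark}

The feedback needs to be regular only if one wants the policies to converge.

\begin{theorem}\label{T.policy}
In the setting of Theorem \ref{T.main}, assume also {\rm(A2)}. Then for all $n\ge0$,
\[
\sup_{[0,T]\times\R^d}\big|\alpha(t,x,\nabla^hv_n^h)-\alpha(t,x,\nabla^hv^h)\big|\le C3^{-n}h^{-1}e^{4K^2T/h}.
\]
In particular, for $R\ge1$ and each $t$, the integral over $B_R$ of the square of this difference is at most $C9^{-n}e^{C(1+T)/h}R^d$.
\end{theorem}

\begin{proof}
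Combine \eqref{e.sup} with $|\nabla^hw_n|\le\sqrt d\,h^{-1}\|w_n\|_\infty$ and $h^{-1}\le e^{1/h}$.
\end{proof}

\subsection{The dependence on $N$}\label{s.N}
The first arXiv version of \cite{TTZ} lists $N$ among the quantities on which $C$ depends. The later version does not list it, but its proof absorbs a factor $Nh$ into $C$. The two remarks below, which are not needed elsewhere, show that $N$ can be removed from the uniform bounds but not from the weighted one.

\begin{remark}\label{R.Duhamel}
Let $K_0:=3d(1+2F)$. Then \eqref{e.sup} and Theorem \ref{T.policy} hold with $K_0$ in place of $K$ and with $C$ independent of $N$. Also, \eqref{e.L2} holds with $8K_0^2/h+2dNh$ in place of $8K^2/h$.

To see this, write $Nh\Delta^h=\frac{2dN}h(P-\mathrm{Id})$, where $P$ averages over the $2d$ neighbors $x\pm he_i$. Since $\log\rho_R$ is concave and $1$-Lipschitz, $P\rho_R\le(\cosh h)\rho_R$. Hence
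\[
\|Pu\|_R^2\le\int P(u^2)\rho_R\,dx=\int u^2P\rho_R\,dx\le(1+h^2/2)^2\|u\|^2_R.
\]
Clearly $\|Pu\|_\infty\le\|u\|_\infty$. By the exponential series, $S(\sigma):=e^{\sigma Nh\Delta^h}$ has norm at most $e^{\omega\sigma}$ for $\sigma\ge0$, where $\omega=dNh$ for $\|\cdot\|_R$ and $\omega=0$ for $\|\cdot\|_\infty$. Duhamel's formula $w_n(s)=\int_s^TS(r-s)g_n(r)\,dr$ now gives \eqref{e.key} with $K_0$ in place of $K$ and a factor $e^{\omega(r-s)}$ under the integral. The bound for $v_0^h$ and $v^h$ is modified in the same way. The rest of the proof is unchanged if we take $\lambda=4K_0^2/h$ and use $\lambda+\omega$ in the definitions of $M$ and $I$.
\end{remark}

\begin{remark}
The weighted estimate of \cite{TTZ} cannot hold with a constant independent of $N$. Take $d=T=1$, $h=1/2$, $A=[-2,2]$, $f=a$, $c=a^2/2$ and $q=0$, so that $v^h=0$. Let $\ell:=\sqrt{Nh}\to\infty$, and fix a nonzero $\chi\in C_c^\infty((1,2))$ with small $C^2$ norm. Set
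\[
v_0^h:=(1-t)\big(\tfrac12+\chi(x/\ell)\big),\qquad p:=\nabla^hv_0^h .
\]
Then $v_0^h$ solves \eqref{e.PI} for the policy $\alpha_0:=-p+(p^2+1+2\chi(x/\ell)-2\ell^2\Delta^hv_0^h)^{1/2}$, which takes values in $A$ and is Lipschitz uniformly in $\ell$. The next policy is $\alpha_1=-p$.

Let $u$ be the bounded solution of $u_t+u_{yy}+\frac12(1-t)^2\chi'(y)^2=0$ with $u(1,\cdot)=0$. It has bounded derivatives, and $u(0,0)>0$. By Taylor's formula, $\ell^{-2}u(t,x/\ell)$ satisfies the equation of $v_1^h$ up to an error $O(\ell^{-4})$. Since $S(\sigma)$ is a contraction in the supremum norm, Duhamel's formula and Gronwall's inequality give $v_1^h=\ell^{-2}u(t,x/\ell)+O(\ell^{-4})$. So for $n=R=1$ and $t=0$, the left side of the estimate is of exact order $\ell^{-4}$. But $D^hv_0^h$ is bounded and vanishes for $|x|\le\ell-1$, so with a fixed constant the right side would be $O(e^{-\ell})$.
\end{remark}

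\section{Analysis of discrete space-time schemes}\label{s.disc}

Because the proof of Theorem \ref{T.main} never differentiates a square, discretizing time creates no additional term.

\begin{theorem}\label{T.disc}
Assume {\rm(A0)}, $N\ge0$ and $T/\tau\in\N$, and let $W_n:=V_n^{\tau,h}-V^{\tau,h}$. Then for all $n\ge1$, $R\ge1$ and $t\in\N_T^\tau$,
\[
\sum_{x\in\Z_h^d,\,|x|\le R}|W_n(t,x)|^2\le\frac{2h\tau}{9^n}\sum_{t<s\in\N_T^\tau}\ \sum_{x\in\Z^d_h}e^{8K^2(s-t)/h}|D^hW_0(s,x)|^2\rho_R(x),
\]
and $\|W_n(t)\|_\infty\le3^{1-n}Be^{4K^2(T-t)/h}$. In particular,
\[
\max_{t\in\N_T^\tau}\sum_{x\in\Z_h^d,\,|x|\le R}|W_n(t,x)|^2\le C9^{-n}e^{C(1+T)/h}R^d.
\]
Under {\rm(A2)}, the last bound also holds with $\alpha(t,x,\nabla^hV_n^{\tau,h})-\alpha(t,x,\nabla^hV^{\tau,h})$ in place of $W_n$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{T.main} with $\partial_t^\tau$ in place of $\partial_t$ and with $\tau\sum_{s<r\in\N_T^\tau}$ in place of $\int_s^Tdr$. That proof uses two properties of the time integral. The first is $u(s)=u(T)-\int_s^T\partial_tu\,dr$, which becomes a telescoping sum. The second is $\int_s^Te^{-\mu(r-s)}dr\le1/\mu$ for $\mu=\lambda$ and $\mu=2\lambda$, which becomes
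\[
\tau\sum_{j\ge1}e^{-\mu j\tau}=\frac\tau{e^{\mu\tau}-1}\le\frac1\mu.
\]
This proves the first two estimates. For the others, note that at most $(3R/h)^d$ grid points satisfy $|x|\le R$, that $|\nabla^hW_n|\le\sqrt d\,h^{-1}\|W_n\|_\infty$, and that $h^{-d-2}\le e^{(d+2)/h}$.
\end{proof}

This contains \cite[Theorem 4.1]{TTZ}, and shows that the condition $C(1+\|\nabla^hV^{\tau,h}\|_\infty^2)\tau\le h$ imposed there is unnecessary.

\section{Generalization: other Hamiltonians}\label{s.gen}

The control structure entered \eqref{e.contract} only through the formula for $g_n$. Let $H(t,x,p)$ now be any Borel function that is $F$-Lipschitz in $p$, with $H(\cdot,\cdot,0)$ bounded. Given a bounded Lipschitz function $v_0^h$, consider for $n\ge1$
\begin{equation}\label{e.gen}
\partial_tv_n^h+H(t,x,\nabla^hv_{n-1}^h)+b_n\cdot\nabla^h(v_n^h-v_{n-1}^h)=-Nh\Delta^hv_n^h,\qquad v_n^h(T,\cdot)=q,
\end{equation}
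where the $b_n(t,x)$ are Borel vector fields with $|b_n|\le F$.

\begin{proposition}
Let $v_n^h$ and $v^h$ be bounded solutions of \eqref{e.gen} and \eqref{e.HJB}. Then \eqref{e.L2} holds, and for all $n\ge0$ and $t\in[0,T]$,
\[
\|v_n^h(t)-v^h(t)\|_\infty\le3^{-n}e^{4K^2(T-t)/h}\sup_{s\in[t,T]}\|v_0^h(s)-v^h(s)\|_\infty .
\]
\end{proposition}

\begin{proof}
The relations \eqref{e.err} and \eqref{e.point} hold with $b_n$ in place of $f(\alpha_n)$. They imply \eqref{e.contract} as before, and both claims follow.
\end{proof}

When $H$ is differentiable in $p$, the choice $b_n=\nabla_pH(t,x,\nabla^hv^h_{n-1})$ is Newton's method. After reversing time, this is the iteration of \cite[Section 5]{TTZ}. The choice $b_n=0$ is a Picard iteration. No convexity of $H$ is needed in either case.

\section{Conclusion}\label{s.concl}

For bounded data, a fixed mesh size and a finite horizon, the exponential convergence of PI follows from the single integral inequality \eqref{e.key}. The numerical viscosity plays no part in this. Its role is to make the scheme monotone, which matters in the limit $h\to0$.

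The method has two limitations. It does not use diffusion, so it cannot give the $h$-independent constants that \cite{GTZ} obtains for uniformly parabolic equations. It also does not distinguish Newton's method from Picard iteration, so it does not explain the nearly $h$-independent convergence seen in the experiments of \cite{KKCK}. An explanation would have to use more about the policy improvement step than \eqref{e.point}.

\end{document}
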